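# Optimal coherent mixing for Markov chains with known weights and for slowly evolving sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many quantum queries are needed to prepare the coherent encoding of the stationary distribution π of a time-reversible Markov chain when π can be evaluated up to normalization, as for Metropolis chains. For $N$ states and a known lower bound $\delta\le1/48$ on the spectral gap, the worst-case complexity is $\tilde\Theta(\min\{N^{1/5}\delta^{-3/10},\sqrt N\})$. No initial sample or annealing schedule is needed. We also settle the sequential problem of Dunjko and Briegel, in which one coherent encoding is required for each chain of a slowly evolving sequence. For sequences of length at least $N^{1/6}$, with quantum memory allowed, the optimal amortized cost per chain is $\tilde\Theta(N^{1/6}\delta^{-1/2})$ using the walk alone, and $\tilde\Theta(\min\{N^{1/6}\delta^{-1/3},\sqrt N\})$ using the weights as well. The suppressed factors include powers of $\log(1/\pi_*)$, where $\pi_*$ is a known lower bound on the stationary probabilities. The lower bounds hold for $\pi_*=N^{-4}$.

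## I. INTRODUCTION

Many quantum walk algorithms start from the state $|\pi\rangle=\sum_x\sqrt{\pi_x}|x\rangle$, where π is the stationary distribution of a time-reversible Markov chain [3, 4]. If the chain has spectral gap δ, this state can be recognized in $\tilde O(1/\sqrt\delta)$ steps. Preparing it is harder, and amplitude amplification from the uniform superposition takes $\tilde O(\sqrt{N/\delta})$ steps on $N$ states. Dunjko and Briegel [1] reduced the cost to $\tilde O(N^{1/4}/\sqrt\delta)$ for chains that arrive in a slowly evolving sequence. They proposed Gibbs distributions as an application, and left the true complexity open.

For Gibbs distributions, as in most of Markov chain Monte Carlo, one also knows the weights $w_x=Z\pi_x$, although not $Z$. Two simple methods are then available. Quantum rejection sampling ignores the chain and costs $O(\sqrt N)$ [9, 10]. Classical mixing produces a classical sample at cost $\tilde O(1/\delta)$. The bound of [1] is the geometric mean of these two costs, so it is never below both.

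We show that the walk and the weights can be combined to prepare $|\pi\rangle$ from scratch with
$$\tilde O(N^{1/5}\delta^{-3/10})$$
queries, and that the better of this protocol and rejection sampling is optimal in the worst case. For $N^{-1}\ll\delta\ll N^{-2/7}$ the protocol beats both simple methods, even if only a classical sample is wanted. At $\delta=N^{-1/2}$, for example, the three earlier bounds all equal $N^{1/2}$, and ours is $N^{7/20}$.

We obtain the optimal cost of up to $N$ copies as well. This leads to the optimal amortized cost of sequential coherent mixing, with or without weights. Without weights, which is the access model of [1], that cost is $\tilde\Theta(N^{1/6}/\sqrt\delta)$.

Section II reviews related work and Section III collects our tools. Section IV gives the main results and the protocol, and Section V the lower bounds. Section VI discusses limitations. The lemmas are proven in the Appendix.

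## II. RELATED WORK

The question of a generic quadratic speedup of mixing is discussed by Richter [5]. Annealing methods [6–8] carry one coherent encoding along a sequence of chains. They need an easy first distribution and a gap bound along the whole path. Orsucci, Briegel and Dunjko [2] proved that the factor $N^{1/4}$ is optimal for algorithms that start with a constant number of copies and use the walk only to reflect about $|\pi\rangle$. Our protocol uses the walk in other ways.

The closest algorithm is that of Apers [11]. For the simple random walk on a graph with $m$ edges, he grows a classical seed set and amplifies from a superposition over it, at cost $\tilde O(m^{1/3}\delta^{-1/3})$. He needs only local access to the graph, and lists the extension to general chains as an open problem. We take the idea of a seed set from him.

To find seeds we use electric flow sampling, introduced by Apers and Piddock [12] and developed further in [13]. Our Lemma 2(i) adapts their Lemma 1. Our Lemma 1 is a form of the known connection between hitting times and state preparation [14–16]. The new algorithmic ingredients are a random choice of time scale in each flow sample, its analysis for arbitrary reversible chains, and a way of using the weights to confine the walk to few states. The last is loosely inspired by Aldous's method of sampling before local search [17].

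The lower bound is an additive adversary argument for state generation [18], written in the recording basis of Zhandry [19], as extended to product distributions in [20]. A similar competition between a cube root and a square root occurs in approximate counting with quantum samples [21]. Hidden random graphs also underlie the lower bounds for expansion testing [22, 23].

## III. PRELIMINARIES

Let $P$ be an irreducible, time-reversible chain on $[N]$, where $P_{xy}$ is the probability of moving from $x$ to $y$. We are given numbers δ and $\pi_*$ such that the second largest eigenvalue of $P$ is at most $1-\delta$, and $\pi_x\ge\pi_*$ for all $x$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of the logarithms of $1/\delta$, $1/\pi_*\ (\ge N)$, the inverse error and the sequence length.

### A. Access to the chain

As in [1], the diffusion operator $U_P$ is any unitary with
$$U_P|x,0\rangle=\sum_y\sqrt{P_{xy}}\,|x,y\rangle ,$$
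and an algorithm must work for every such unitary. The weight oracle is $O_w|x,r\rangle=|x,r\oplus w_x\rangle$, where $w_x=Z\pi_x$ and $Z$ is unknown. A *query* is a call to either oracle, possibly inverted or controlled. Other gates are not counted.

For real functions on $[N]$, write $\mathcal L=I-P$, $\langle u,v\rangle=\sum_x\pi_xu_xv_x$, $\|u\|^2=\langle u,u\rangle$ and $\mathcal E(u)=\langle u,\mathcal Lu\rangle$. The gap condition says that $\mathcal E(u)\ge\delta\,\mathrm{Var}_\pi(u)$. Define
$$\Gamma u(x)=\tfrac12\sum_yP_{xy}(u_x-u_y)^2,\qquad\text{so that}\qquad \Gamma u=u\,\mathcal Lu-\tfrac12\mathcal L(u^2).\tag{1}$$

To a function $u$ we associate the vector $\hat u=\sum_x\sqrt{\pi_x}u_x|x\rangle$. The operator $\nabla=2^{-1/2}(I-\mathrm{SWAP})U_P(I\otimes|0\rangle)$ has a block-encoding with one query. By detailed balance,
$$\nabla\hat u=\sum_{x,y}\sqrt{\pi_xP_{xy}/2}\,(u_x-u_y)|x,y\rangle .$$
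Hence $\nabla^\dagger\nabla\hat u=\widehat{\mathcal Lu}$, and the part of $\nabla\hat u$ with first register $x$ has squared norm $\pi_x\Gamma u(x)$.

### B. Known subroutines

We use three known results.

**Linear systems** [24]. Suppose we have a block-encoding of a possibly rectangular matrix $A/\alpha$ whose nonzero singular values lie in $[1/\kappa,1]$, and a known unit vector $b$ in its range. With $\kappa\,\mathrm{polylog}(\kappa/\epsilon)$ calls we can prepare the normalized minimum-norm solution $A^+b$ to trace distance ε. At the same cost we can estimate its norm within a factor 2, with failure probability ε.

**Measurement and transport** [2, 4, 8]. The projective measurement onto $|\pi\rangle$ costs $\tilde O(1/\sqrt\delta)$ queries. For two chains with gaps at least δ and $|\langle\pi|\pi'\rangle|^2\ge\eta$, mapping $|\pi\rangle$ to $|\pi'\rangle$ costs $\tilde O(1/\sqrt{\eta\delta})$ queries.

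**Rejection sampling** [10]. For $R\le N$, the state $|\pi\rangle^{\otimes R}$ can be prepared with $\tilde O(\sqrt{RN})$ calls to $O_w$.

All errors enter the costs logarithmically. We make them inverse polynomially small and treat the subroutines as exact.

Outputs can be tested by the projective measurement. It therefore suffices to give a procedure that succeeds with probability $\tilde\Omega(1)$, cut it off at $\tilde O(1)$ times its expected cost, and repeat. In particular, we may *guess* any parameter that has $\tilde O(1)$ candidate values. For instance, $Z\in[w_1,w_1/\pi_*]$ can be guessed within a factor 2.

### C. Unsearching from a known vector

Let $G=(\nabla^\dagger\nabla+\delta)^{-1}$, and for a vector ψ let
$$\mathcal H(\psi)=\frac{\langle\psi|G|\psi\rangle}{|\langle\psi|\pi\rangle|^2}.$$
This quantity plays the role of a hitting time.

**Lemma 1.** *Given a classical description of ψ and a bound $\mathcal H\ge\mathcal H(\psi)$, the state $|\pi\rangle$ can be prepared with $\tilde O(\sqrt{\mathcal H})$ calls to $U_P$.*

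## IV. THE PROTOCOL

In the lower bounds below, $N$ exceeds an absolute constant, $\delta\le1/48$, $\pi_*\le N^{-4}$ and $\epsilon\le1/10$. The upper bounds need none of these conditions.

**Theorem 1.** *Let $1\le R\le N$ and*
$$Q=\min\{R^{4/5}N^{1/5}\delta^{-3/10},\ \sqrt{RN}\}.$$
*Given $U_P$ and $O_w$, the state $|\pi\rangle^{\otimes R}$ can be prepared to trace distance ε with $\tilde O(Q)$ queries. In the worst case, $\Omega(Q)$ queries are necessary.*

A sequence $P_1,\dots,P_n$ is *slowly evolving* if all its chains obey the same bounds δ and $\pi_*$, and $|\langle\pi(t)|\pi(t+1)\rangle|^2\ge\eta$ for a constant $\eta>0$. The task is to output one copy of each $|\pi(t)\rangle$, with total error ε.

**Theorem 2.** *Let $n\ge N^{1/6}$. The task can be solved with $\tilde O(nq)$ queries in total, where*

- *$q=N^{1/6}\delta^{-1/2}$ if only the diffusion operators are given;*
- *$q=\min\{N^{1/6}\delta^{-1/3},\sqrt N\}$ if the weight oracles are given too.*

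*The protocol outputs $|\pi(t)\rangle$ at time $t$, queries only chains $t-1$ and $t$ at that time, and keeps at most $N^{1/6}$ coherent encodings between time-steps. For $\eta\le1/5$, in both cases $\Omega(nq)$ queries are necessary, even with unlimited quantum memory and access to all chains from the outset.*

The protocol collects seeds by running an accelerated version of the walk, and then unsearches from them. This is efficient when the walk visits only a small part of the state space. The weights let us either start the walk where this holds, or prepare $|\pi\rangle$ directly.

### A. The flow process

Decreasing δ by a factor at most 4, assume $\delta=4^{-J}$ with $J\ge1$. For a large absolute constant $C$, set
$$\zeta=\frac1{256J},\quad \Lambda=\frac8\zeta,\quad \ell=\Big\lceil\log_2\frac1{\pi_*}\Big\rceil,\quad b=\Big\lceil C\log\frac1{\delta\pi_*}\Big\rceil,\quad \mu=\frac{\delta}{16b\ell}.$$
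Fix *absorption rates* $\gamma_x\in[0,\Lambda]$. They will be zero or a known function of $w_x$. Define the Green functions
$$g_\lambda(x,\cdot)=(\mathcal L+\gamma+\lambda)^{-1}(1_x/\pi_x),$$
and write $\bar g$ for $g_\delta$ with γ replaced by 0. Then $G_{xy}=\sqrt{\pi_x\pi_y}\,\bar g(x,y)$.

These functions are symmetric and positive. They describe the continuous-time walk that is absorbed at rate $\gamma_z$ while at $z$, and stopped by an independent clock of rate λ. Started at $x$, this walk spends expected time $\pi_zg_\lambda(x,z)$ at $z$, so
$$\lambda\sum_z\pi_zg_\lambda(x,z)\le1,\tag{2}$$
with equality if $\gamma=0$. Started at $z$, it reaches $x$ with probability $g_\lambda(x,z)/g_\lambda(x,x)$.

Let $e=\mu(\mathcal L+\gamma+\mu)^{-1}1$ be the probability of surviving until a clock of rate μ rings. Put
$$S_0=\{x:e(x)\ge1/4\},\qquad S=\{x:e(x)\ge\zeta/4\},\qquad f=\sum_{x\in S}\sqrt{\pi_x}.$$
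If $\gamma=0$, then $e=1$ and $S=[N]$. In general, $(1+\gamma_x+\mu)e(x)=\mu+(Pe)(x)$ gives
$$e(x)\le\frac{1+\mu}{1+\gamma_x+\mu}.\tag{3}$$

One step of the *flow process* from $x$ is defined as follows.

1. Choose $j\in\{1,\dots,J\}$, with probability $p_j=2^{-j}$ for $j<J$ and $p_J=2^{1-J}$. Let $\lambda=\lambda_j=4^{-j}$ and $v=g_\lambda(x,\cdot)$.
2. Prepare the state proportional to $\nabla\hat v\oplus\sqrt{\gamma+\lambda}\,\hat v$. Measure the summand and the first vertex register. Move to the outcome $z$.
3. If the second summand was observed, *die* with probability $\gamma_z/(2\gamma_z+2\lambda)$, or *tick* with probability $\delta/(2\gamma_z+2\lambda)$. These events are exclusive. The process ends at death and continues after a tick.

The state in step 2 is the minimum-norm solution of $B^\dagger\xi=|x\rangle$, where $B\phi=\nabla\phi\oplus\sqrt{\gamma+\lambda}\,\phi$. Since $B^\dagger B\ge\lambda$, it costs $\tilde O(2^j)$ queries. A step therefore costs $\tilde O(1)$ queries in expectation.

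A *run* consists of the steps up to and including the next tick or death. A *block* consists of ℓ consecutive runs. Let $\mathcal Q$ be the substochastic kernel of the steps that neither tick nor die, and let
$$\tau(x,z)=\sum_jp_j\,\frac{\pi_z\,g_{\lambda_j}(x,z)^2}{2g_{\lambda_j}(x,x)}.$$
One can read $\tau(x,z)$ as the amount of classical walking time at $z$ that a step from $x$ replaces.

**Lemma 2.**

*(i) A step from $x$ satisfies $\mathbb E\,u(z)=u(x)-(\tau\mathcal Lu)(x)$ for every function $u$. It dies at $z$ with probability $\gamma_z\tau(x,z)$ and ticks at $z$ with probability $\delta\tau(x,z)$. Hence $I-\mathcal Q=\tau(\mathcal L+\gamma+\delta)$.*

*(ii) A step ticks with probability at most $2\sqrt\delta$.*

*(iii) From any start and for any $a\ge\ell$, the probability that the $a$-th tick occurs, and does so at $z$, is at most $2\pi_z$.*

We measure progress with the two functions
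$$\Psi(x)=\sum_{z\in S}\sqrt{\pi_z}\,g_\delta(x,z),\qquad \Delta(x)=\sum_{z\in S}\frac{\tau(x,z)}{\sqrt{\pi_z}}.$$
Lemma 2(i) and Eq. (2) give
$$\Psi-\mathcal Q\Psi=\Delta,\qquad \Psi\le\frac1{\delta\sqrt{\pi_*}},\qquad\langle1,\Psi\rangle\le\frac f\delta.\tag{4}$$

**Lemma 3.** *Every $x\in S_0$ satisfies*
$$\Psi(x)\ge\frac16,\qquad \Delta(x)^2\ge\frac{\zeta^3}{16}\,\bar g(x,x),\qquad \Delta(x)\ge\frac{\zeta\sqrt\delta}{2|S|^{1/3}}\,\Psi(x).$$

By the last inequality, a run that stays in $S_0$ takes $\tilde O(|S|^{1/3}/\sqrt\delta)$ steps. By the middle one, long runs must pass through states with small hitting times. Thus seeds are either cheap to produce or individually valuable, as the next lemma makes precise.

**Lemma 4.** *Let $k\ge1$ and $F$ be known numbers with $|S|\le k^3$ and $f\le F$. Suppose we are given a random state $X_0$ with $\mathbb E\,e(X_0)\ge7/16$. Then $\tilde O(k/\sqrt\delta)$ queries yield, with probability $\tilde\Omega(1)$, a classical description of a vector ψ with*
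$$\mathcal H(\psi)=\tilde O\big((F^2/k+k)/\delta\big).$$
*If $O_w$ is available, the bound improves to $\tilde O\big((F^2/k+1)/\delta\big)$.*

### B. Confining the walk

To make $S$ small, we attach an auxiliary *hub* to all states. Each attachment has the same conductance θ, except for a cap at very light states, and reaching the hub counts as absorption. Equal conductances are what a uniform superposition can implement cheaply. If the hub is easy to hit, we unsearch from it. Otherwise, one sample from the electric flow out of the hub gives a state from which the walk has a constant chance of not coming back.

**Lemma 5.** *Let $1\le s\le N/2$. There are rates γ, computable from $w_x$ and a guessed parameter, such that $|S|\le\Lambda s$ and at least one of the following can be produced with $\tilde O(\sqrt{N/s}+1/\sqrt\delta)$ queries:*

*(a) the state $|\pi\rangle$;*

*(b) a random state $X_0$ with $\mathbb E\,e(X_0)\ge7/16$.*

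### C. The complete protocol and its analysis

**The protocol for one chain**

1. If $R>N\delta$, use rejection sampling. Otherwise set $L=(N\delta/R)^{1/5}$ and $s=RL^3$.
2. Guess γ and the applicable case of Lemma 5. In case (a), prepare the $R$ copies directly.
3. In case (b), draw $X_0$ and apply Lemma 4 with $k=\Lambda RL$ and $F^2=\Lambda s$. Then apply Lemma 1 $R$ times.
4. Test all copies, and restart if a test fails.

The parameters are admissible because $1\le s\le N\delta\le N/4$ and $f^2\le|S|\le\Lambda s\le k^3$. Note that $\sqrt{N/s}=L/\sqrt\delta$ and $F^2/k=L^2$. So the seeds cost $\tilde O(RL/\sqrt\delta)$, and in either case each copy costs $\tilde O(L/\sqrt\delta)$. The total is
$$\tilde O(RL/\sqrt\delta)=\tilde O(R^{4/5}N^{1/5}\delta^{-3/10}).$$
The two expressions in the definition of $Q$ cross at $R=N\delta$. This proves the upper bound of Theorem 1.

Without weights we take $\gamma=0$ and guess whether $f\le N^{1/3}$. If so, we apply Lemma 4 from any state, with $k=F=N^{1/3}$. If not, we let ψ be the uniform superposition, for which $\mathcal H(\psi)\le N/(f^2\delta)$. Either way $\mathcal H(\psi)=\tilde O(N^{1/3}/\delta)$. Hence $\lfloor N^{1/6}\rfloor$ copies cost $\tilde O(N^{1/3}/\sqrt\delta)$ calls to $U_P$.

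**The protocol for a sequence**

1. Set $R=\lfloor N^{1/6}\rfloor$ without weights, and $R=\lfloor(N\delta)^{1/6}\rfloor$ with weights. If $R=0$, use rejection sampling for each chain instead.
2. Once every $R$ time-steps, prepare $R$ copies of the current encoding from scratch.
3. At each time-step, transport any stored copies to the current chain and output one copy.

Over $R$ time-steps, preparation and transport each cost $\tilde O(R^2/\sqrt\delta)$. Since $n\ge R$, the total is $\tilde O(nR/\sqrt\delta)$. This proves the upper bounds of Theorem 2.

## V. OPTIMALITY

The parameters of this section are independent of those of Section IV. Fix integers $R\ge1$, $L\ge L_0$ and $m\ge L^2$, where $L_0$ is a large absolute constant. Put $s=RL^3$ and $M=RL/4$, and assume $N\ge2sm$.

### A. The hard chains

For $t=-1,\dots,L+1$, let $V_t=\{t\}\times[s]$ be the set of *vertices of level $t$*. A vertex $u=(t,i)$ is *public* if $t\le0$ or $i=1$. It has a *password* $y_u\in[m]$, which equals 1 if $u$ is public and is independent and uniform otherwise. The state space is $\{0,1\}\times[s]\times[m]$, padded to size $N$. Vertex $u$ is represented by the state $x_u=(t\bmod2,\,i,\,y_u)$.

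For each $t=0,\dots,L+1$, draw an independent random graph on $V_{t-1}\cup V_t$. Its edge indicators $a^t_{uv}$ are independent with mean $p=d/(2s)$, where $d=C\log s$. For large $L_0$ we have $p\le L^{-2}$.

Call the input *good* if every graph has maximum degree at most $2d$ and second smallest Laplacian eigenvalue at least $d/2$. By the scalar and matrix Chernoff bounds [25], each graph fails with probability at most $4se^{-d/16}$. So the input is good with probability at least $0.99$.

On a good input, define $P_t$ as follows. The states $x_u$ with $u\in V_{t-1}\cup V_t$ are *real* and have weight 1. Every other state $z$ has weight $\xi=N^{-3}$. With $o=x_{(t,1)}$ and $\rho=4\delta$, set
$$P_t(x_u,x_v)=\rho\,a^t_{uv}/d,\qquad P_t(z,o)=\rho,\qquad P_t(o,z)=\rho\xi .$$
The remaining probability, at least $1-3\rho\ge3/4$, goes on self-loops. The chain is reversible, with stationary probabilities at least $N^{-4}$.

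To check the gap, let $h$ be a function whose sum over the real states is zero. Write $Z\mathcal E(h)=E_1+E_2$, where $E_1$ comes from the graph edges. Then
$$\sum_uh(x_u)^2\le\frac{2E_1}\rho,\qquad \xi\sum_zh(z)^2\le\frac{2E_2}\rho+2\xi Nh(o)^2\le\frac{2(E_1+E_2)}\rho .$$
Hence the gap is at least $\rho/4=\delta$. Consecutive chains share $s$ real states, so their encodings have fidelity at least $1/5$. The distribution $\pi(0)$ does not depend on the input.

Finally, we fix the diffusion operator of each chain. Let $X|x\rangle=\sum_{y\ne x}\sqrt{P_{xy}}|x,y\rangle$, $\iota|x\rangle=|x,x\rangle$ and $K=X\iota^\dagger-\iota X^\dagger$. Then $K$ is anti-Hermitian and $\|K\|\le1/2$. We take
$$U_P=\big(K+\sqrt{I+K^2}\big)\,\mathrm{COPY},\tag{5}$$
where COPY is a fixed unitary mapping $|x,0\rangle$ to $|x,x\rangle$. This operator is unitary, and it acts as required because $K^2\iota=-\iota X^\dagger X$.

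### B. A progress measure

Store each edge indicator and each non-public password in a quantum register. The *blank* state of a register is the coherent encoding of its distribution. The input space splits into orthogonal sectors, labelled by the set $D$ of registers that are orthogonal to blank.

The edge variables in $D$ define a multigraph on the vertices. Call a connected component *active* if it contains a vertex whose password is in $D$. Give public vertices *height* 0, and give other vertices their level as height. Define the observable
$$\Phi(D)=\min\Big\{M,\ |D|+\sum_{\text{active components}}(\text{least height in the component})\Big\}.$$
The idea is that a coherent sample at level $L$ records a password but no path leading to it. It therefore contributes about $L$ to Φ.

We run a purified algorithm on the all-blank input state, projected onto good inputs and normalized. Since $0\le\Phi\le M$ and Φ vanishes on the all-blank state, initially $\langle\Phi\rangle\le M/100$.

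**Lemma 6.** *A call to any $U_{P_t}$ changes $\langle\Phi\rangle$ by $O(\sqrt\delta)$. A call to any weight oracle changes it by $O(L/\sqrt m)$.*

**Lemma 7.** *Suppose that, on every good input, each of $R$ output registers is within trace distance $1/10$ of $|\pi(L+1)\rangle$. Then the final state has $\langle\Phi\rangle\ge M/3$.*

An algorithm that produces such outputs with $Q_P$ diffusion calls and $Q_w$ weight calls therefore satisfies
$$\sqrt\delta\,Q_P+\frac L{\sqrt m}\,Q_w=\Omega(RL).\tag{6}$$

### C. The lower bounds

For Theorem 1, use the chain $P_{L+1}$ with $L=\lfloor(N\delta/4R)^{1/5}\rfloor$ and $m=\lceil L^2/\delta\rceil$. Then $2sm\le N$. If $L\ge L_0$, Eq. (6) gives $\Omega(RL/\sqrt\delta)$ queries, as required.

If $L<L_0$, use the larger gap $\delta'=4L_0^5R/N$, which respects the promise and gives $\Omega(R/\sqrt{\delta'})=\Omega(\sqrt{RN})$. Should δ′ exceed $1/48$, use gap $1/48$ and keep only $\lfloor N/(192L_0^5)\rfloor$ of the copies. This gives $\Omega(N)$.

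For Theorem 2 without weights, take $R=L=\lfloor N^{1/6}/4\rfloor$ and $m=L^2$. With weights, first raise δ to $(4L_0)^6/N$ if it is smaller, and take $R=L=\lfloor(N\delta)^{1/6}/4\rfloor$ and $m=\lceil L^2/\delta\rceil$. A *period* is the sequence
$$P_0,\dots,P_L,\ \underbrace{P_{L+1},\dots,P_{L+1}}_{L\text{ times}},\ P_L,\dots,P_1,$$
of length $3L+1\le n$. Concatenate $\lfloor n/(3L+1)\rfloor$ periods with independent inputs, and pad with a fixed instance of $P_0$. The result is slowly evolving.

Now add up the observables Φ of the periods. An oracle of one period commutes with the observables of the others, so each query changes the sum by $O(\sqrt\delta)$. This also holds if the chain index is in superposition, since the commutator is then block diagonal. By Lemma 7, the sum must grow by $\Omega(L^2)$ per period. Hence $\Omega(nL/\sqrt\delta)=\Omega(nq)$ queries are necessary.

## VI. DISCUSSION

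For $\delta\ge1/N$, the optimal cost of coherent mixing with known weights is $(N\delta)^{1/5}/\sqrt\delta$, up to polylogarithmic factors. A slowly evolving context lowers the exponent from $1/5$ to $1/6$, and no further. For sequences, withholding the weights replaces $N\delta$ by $N$. In particular, slow evolution with constant fidelity does not bring the worst-case cost of coherent sampling down to $\tilde O(1/\sqrt\delta)$.

Our bounds count queries. A comparable running time would require fast coherent access to the table of seeds, as in [11]. Unlike the protocol of [1], our sequential protocol uses quantum memory and has an amortized guarantee. The lower bounds concern coherent encodings, and classical samples can be cheaper.

We do not determine the cost of a single copy from scratch without weights. Equation (6) with $R=1$ and $m=L^2$ gives $\Omega(N^{1/5}/\sqrt\delta)$ for that problem, while Section IV C gives $\tilde O(N^{1/3}/\sqrt\delta)$.

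## VII. APPENDIX

### Proof of Lemma 1

Normalize ψ and let $A\phi=\nabla\phi\oplus\langle\psi|\phi\rangle$. The unique solution of $A\phi=0\oplus1$ is proportional to $|\pi\rangle$. It remains to bound the smallest singular value of $A$.

Since $G\ge I/3$ and $G\ge|\pi\rangle\langle\pi|/\delta$, we have $|\langle\psi|\pi\rangle|^{-2}\le3\mathcal H$ and $1/\delta\le\mathcal H$. Write $\phi=\alpha|\pi\rangle+\chi$ with $\chi\perp|\pi\rangle$. Then $\|\chi\|^2\le\|\nabla\phi\|^2/\delta$, and Cauchy–Schwarz gives
$$|\langle\psi|\chi\rangle|^2\le\langle\psi|G|\psi\rangle\langle\chi|G^{-1}|\chi\rangle\le2\langle\psi|G|\psi\rangle\|\nabla\phi\|^2 .$$
From $\alpha\langle\psi|\pi\rangle=\langle\psi|\phi\rangle-\langle\psi|\chi\rangle$ we obtain
$$|\alpha|\le\sqrt{3\mathcal H}\,|\langle\psi|\phi\rangle|+\sqrt{2\mathcal H}\,\|\nabla\phi\|.$$
Thus $\|\phi\|^2\le6\mathcal H\|A\phi\|^2$, and the linear system solver applies with $\kappa=O(\sqrt{\mathcal H})$. ∎

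### Proof of Lemma 2

(i) Fix λ and let $v=g_\lambda(x,\cdot)$. The vector in step 2 has squared norm $\langle v,(\mathcal L+\gamma+\lambda)v\rangle=v_x$. By Eq. (1), the outcome $z$ has probability
$$\frac{\pi_z\big(\Gamma v(z)+(\gamma_z+\lambda)v_z^2\big)}{v_x}=1_{z=x}-\frac{\pi_z\,\mathcal L(v^2)(z)}{2v_x}.$$
Multiply by $u(z)$, sum over $z$, use that $\mathcal L$ is self-adjoint, and average over λ. This gives the first claim. The second summand and the vertex $z$ are observed with probability $(\gamma_z+\lambda)\pi_zv_z^2/v_x$, which gives the other claims.

(ii) Using $v_z\le v_x$ and Eq. (2), the probability of a tick is at most $\delta\sum_jp_j/(2\lambda_j)\le2\sqrt\delta$.

(iii) Every step ticks with positive probability, so $\sum_t\mathcal Q^t\tau=(\mathcal L+\gamma+\delta)^{-1}$. A run from $x$ therefore ticks at $z$ with probability $\delta\pi_zg_\delta(x,z)\le\delta\pi_z\bar g(x,z)$. The right side is the reversible stochastic kernel $\delta(\mathcal L+\delta)^{-1}$, whose nontrivial eigenvalues lie in $(0,1/2]$. The entries of its $a$-th power are at most $\pi_z(1+2^{-a}/\pi_*)\le2\pi_z$. ∎

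### Proof of Lemma 3

Put $H=g_\delta(x,x)$. We first record two consequences of the probabilistic interpretation.

A walk from $z$ can survive by first reaching $x$. Hence, for $\lambda\ge\delta$,
$$e(z)\ge e(x)\frac{g_\lambda(x,z)}{g_\lambda(x,x)}\ge\frac{g_\lambda(x,z)}{4H}.\tag{7}$$
Also, a faster clock makes survival more likely, and removing absorption makes hitting $x$ more likely. Hence
$$\frac14\le e(x)\le\delta\sum_z\pi_zg_\delta(x,z)\le H\,\delta\sum_z\pi_z\frac{\bar g(x,z)}{\bar g(x,x)}=\frac H{\bar g(x,x)}.\tag{8}$$

Let ν be the spectral measure of $\nabla^\dagger\nabla+\gamma$ in the vector $|x\rangle$. Then
$$\pi_xH=\int\frac{d\nu(a)}{a+\delta},\qquad \pi_x\|g_\lambda(x,\cdot)\|^2=\int\frac{d\nu(a)}{(a+\lambda)^2}.$$
Equation (3) gives $\gamma_x\le4$, so ν has mean at most 5. Jensen's inequality yields $\pi_xH\ge1/6$. Therefore $\Psi(x)\ge\sqrt{\pi_x}H\ge1/6$, which is the first claim.

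It also follows that the range $a>12$ contributes at most half of $\pi_xH$. For $a\le12$ we have
$$\frac1{a+\delta}\le51\sum_j\frac{\lambda_j}{(a+\lambda_j)^2}.$$
To see this, keep only the term with $\lambda_j=\delta$ if $a\le\delta$, a term with $\lambda_j\in[a/4,a]$ if $\delta<a\le1$, and the term with $\lambda_j=1/4$ otherwise. So for some $\lambda=\lambda_j$, the function $v=g_\lambda(x,\cdot)$ satisfies
$$\lambda\|v\|^2\ge H/(102J)\ge2\zeta H.$$

Let $Y=\{z:v_z\ge\zeta H\}$. By Eq. (7), $Y\subseteq S$. By Eq. (2), the states outside $Y$ contribute at most $\zeta H$ to $\lambda\|v\|^2$, so $\lambda\sum_{z\in Y}\pi_zv_z^2\ge\zeta H$. Since $p_j\ge\sqrt\lambda$ and $v_x\le H$,
$$\Delta(x)\ge\frac{\sqrt\lambda}{2H}\sum_{z\in Y}\sqrt{\pi_z}v_z^2\ge\frac{\zeta\sqrt\lambda}2\sum_{z\in Y}\sqrt{\pi_z}v_z\ge\frac\zeta2\sqrt{\zeta H}.\tag{9}$$
Together with Eq. (8), this is the second claim.

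For the third claim, let $v=g_\delta(x,\cdot)$. Hölder's inequality, Eq. (2) and the term $j=J$ of τ give
$$\Psi(x)^3\le|S|\Big(\sum_z\pi_zv_z\Big)\Big(\sum_{z\in S}\sqrt{\pi_z}v_z^2\Big)\le\frac{|S|}\delta\cdot\frac{2H\Delta(x)}{\sqrt\delta}.$$
Substitute $H\le4\Delta(x)^2/\zeta^3$ from Eq. (9) and take cube roots. ∎

### Proof of Lemma 4

*a. The process survives.* Start the flow process at $X_0$, and set $e=0$ after death. We have $(\mathcal L+\gamma)e=\mu(1-e)\le\mu$. By Lemma 2(i), the quantity
$$e(X_t)+\frac\mu\delta\cdot(\text{number of ticks so far})$$
is a submartingale. Stop it when $e<1/4$ or at tick number $b\ell$. The expected value of $e$ at that time is at least $7/16-1/16=3/8$. Hence, with probability at least $1/6$, the process completes $b$ blocks without leaving $S_0$.

*b. The runs are short.* Let $r=\zeta\sqrt\delta/(2|S|^{1/3})$. On $S_0$, Lemma 3 and Eq. (4) give $\mathcal Q\Psi\le(1-r)\Psi$ and $\Psi\ge1/6$. The probability that a run is unfinished after $t$ steps, and has stayed in $S_0$, is therefore at most $6(1-r)^t/(\delta\sqrt{\pi_*})$. This is at most $1/(12b\ell)$ for some $t_0=\tilde O(|S|^{1/3}/\sqrt\delta)$.

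So with probability at least $1/12$, all $b$ blocks are completed within $S_0$, with lengths $n_1,\dots,n_b\le\ell t_0$. Since $|S|\le1/\pi_*$, the choice of $b$ ensures $\ell t_0<2^{b-1}$.

*c. A restart point.* On this event the integers $\lfloor\log_2n_i\rfloor$ take at most $b-1$ values, so they are not strictly decreasing. Hence there are an index $i$ and a power of two $T\le\ell t_0$ with $n_i<2T$ and $n_{i+1}\ge T$. Put $\beta=1/(24b^2)$. Some fixed pair $(i,T)$ occurs with probability at least $2\beta$.

Guess this pair, and let $y$ be the state at which block $i$ begins. Reaching $y$ costs $\tilde O(k/\sqrt\delta)$ queries. With probability at least β, the state $y$ has the following property:

> Started afresh at $y$, with probability at least β the process completes its first block in fewer than $2T$ steps, and its second block stays in $S_0$ and has at least $T$ steps.

Assume this from now on. Lemma 2(ii) gives $\beta\le4T\sqrt\delta$, so $T=\tilde\Omega(1/\sqrt\delta)$.

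*d. One seed.* A *trial* starts at $y$ and runs one block. It fails unless that block is completed in fewer than $2T$ steps. It then chooses $t\in\{0,\dots,T-1\}$ uniformly and makes $t$ further steps. If the process is alive and the second block is unfinished, the trial outputs its position $X$. Otherwise it fails. Functions of $X$ are set to zero on failure.

By the property of $y$, we have $\Pr[X\in S_0]\ge\beta$. By Lemma 2(iii), each run of the second block starts from a measure bounded by $2\pi$. By Eq. (4), the expected sum of Δ along such a run is at most $2F/\delta$. Hence $\mathbb E\Delta(X)\le2\ell F/(\delta T)$. Markov's inequality and Lemma 3 now give
$$\Pr[\text{the trial succeeds and }\bar g(X,X)\le h]\ge\frac\beta2,\qquad h=\frac{256\,\ell^2F^2}{\zeta^3\beta^2\delta^2T^2}.\tag{10}$$

Next, fix $x$ and let $u=\bar g(x,\cdot)$. Then $(\mathcal L+\gamma+\delta)u\ge0$, so $\mathcal Qu\le u$. Condition on $t$ and on the history up to the start of a given run of the second block, say at $z$. The contribution of that run to $\mathbb E\,u(X)$ is at most $u(z)$. There are ℓ runs and $\langle1,u\rangle=1/\delta$, so
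$$\mathbb E\,\bar g(x,X)\le2\ell/\delta\qquad\text{for every }x.\tag{11}$$

*e. The seed vector.* Perform $m=\lceil C\beta^{-1}(1+k/(T\sqrt\delta))\rceil$ independent trials, with outputs $x_i$. They cost $\tilde O(mT)=\tilde O(k/\sqrt\delta)$ queries. The lower bound on $T$ gives
$$m=\tilde O(k),\qquad h/m=\tilde O\big(F^2/(k\delta)\big).\tag{12}$$
With probability at least $0.9$, at least $\beta m/4$ trials satisfy the event in Eq. (10).

For $\psi=\sum_ia_i|x_i\rangle$ and $q_i=a_i\sqrt{\pi_{x_i}}$, we have
$$\mathcal H(\psi)=\frac{\sum_{i,j}q_iq_j\,\bar g(x_i,x_j)}{(\sum_iq_i)^2}.$$
Set $a_i=0$ for failed trials. For the others, choose $a_i$ within a factor 2 of $G_{x_ix_i}^{-1/2}$. This costs $\tilde O(1/\sqrt\delta)$ per trial, because $\sqrt{G_{xx}}$ is the solution norm of the flow system with $\gamma=0$ and $\lambda=\delta$. Then $q_i$ is within a factor 2 of $\bar g(x_i,x_i)^{-1/2}$, and $\sum_iq_i\ge\beta m/(8\sqrt h)$. The terms with $i=j$ therefore contribute $\tilde O(h/m)$.

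For $i\ne j$, the coefficient of $\bar g(x_i,x_j)$ is at most $q_i/\sum_{l\ne j}q_l$, with $0/0=0$. These ratios are independent of trial $j$, and their sum over $i\ne j$ is at most 1. By Eq. (11), the terms with $i\ne j$ contribute at most $2\ell m/\delta$ in expectation. Markov's inequality and Eq. (12) prove the first bound.

If $O_w$ is available, guess $Z$ within a factor 2. This gives an estimate of each $q_i$ within a factor 2. Keep the trials whose estimate is at least $1/(4\sqrt h)$. They include all successful trials with $\bar g(x_i,x_i)\le h$, and they all have $\bar g(x_i,x_i)\le256h$. Reset $a_i=w_{x_i}^{-1/2}$ for the kept trials and $a_i=0$ for the others. The nonzero $q_i$ are now equal, so
$$\mathcal H(\psi)\le\frac{256hm+\sum_{i\ne j}\bar g(x_i,x_j)}{(\beta m/4)^2}.$$
By Eq. (11), this is $\tilde O(h/m+1/\delta)$ with constant probability. ∎

### Proof of Lemma 5

For $\theta>0$, let $\gamma_x=\min\{\Lambda,\theta/\pi_x\}$ and $c_x=\gamma_x\pi_x\le\theta$. The capacity of the hub is
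$$\mathcal C(\theta)=\min_u\Big\{\mathcal E(u)+\mu\|u\|^2+\sum_xc_x(1-u_x)^2\Big\},\tag{13}$$
which is nondecreasing in θ. The minimizer is $v=1-e$, since $(\mathcal L+\mu)v=\gamma e$. Pairing this equation with $v$ and with 1 gives
$$\mathcal C=\sum_xc_xe(x)=\mu\bar v,\qquad\text{where }\bar v=\langle1,v\rangle .$$

*a. Choice of θ.* If $\theta\le\mu\pi_*$, then $\gamma\le\mu$ and $e\ge1/2$, so $\mathcal C\ge N\theta/2\ge s\theta$. If $\theta>\mu$, then $\mathcal C<s\theta$. Among the θ for which $\theta Z/w_1$ is an integer power of two, take the largest with $\mathcal C(\theta)\ge s\theta$. It lies in $[\mu\pi_*/2,\mu]$, so the power can be guessed. The guess determines $\gamma_x$ and $c_x/\theta$ from $w_x$. By monotonicity,
$$s\theta\le\mathcal C<2s\theta .$$

By Eq. (3), a state with $\gamma_x=\Lambda$ has $e(x)<2/\Lambda=\zeta/4$. Thus $c_x=\theta$ on $S$, and $|S|\theta\zeta/4\le\mathcal C$. This proves $|S|\le\Lambda s$.

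The column vector
$$|c\rangle=\sum_x\sqrt{\frac{c_x}{N\theta}}\,|x\rangle=\frac{\sqrt\gamma\,|\pi\rangle}{\sqrt{N\theta}}$$
has a block-encoding with $O(1)$ weight queries: prepare the uniform superposition and rotate an ancilla to amplitude $\sqrt{c_x/\theta}$.

*b. The case $\bar v>1/16$.* Write any function as $u=\alpha+\chi$, with α constant and $\langle1,\chi\rangle=0$. For $\alpha\ne0$, inserting $-\chi/\alpha$ in Eq. (13) gives
$$\alpha^2\mathcal C\le2\mathcal E(u)+\langle u,\gamma u\rangle .$$
Also $\|\chi\|^2\le\mathcal E(u)/\delta\le\mathcal E(u)/\mathcal C$. Therefore $\nabla^\dagger\nabla+\gamma\ge\mathcal C/3$.

Guess a number $\sigma=a\sqrt{N\theta}$ with $a\in[1,2]$, and define
$$A(\phi\oplus t)=\nabla\phi\oplus(\sqrt\gamma\,\phi-t\sigma|c\rangle)\oplus t .$$
Then
$$\|A(\phi\oplus t)\|^2\ge\frac{\mathcal C}3\big\|\phi-at|\pi\rangle\big\|^2+|t|^2,$$
so the smallest singular value of $A$ is $\Omega(\sqrt{\mathcal C})$. Its block-encoding has normalization $O(\sqrt\Lambda+\sqrt{N\theta})$. Since $\mathcal C\ge\max\{\mu/16,s\theta\}$, the solver applies with $\kappa=\tilde O(1/\sqrt\delta+\sqrt{N/s})$.

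The solution for the right side $0\oplus0\oplus1$ is $a|\pi\rangle\oplus1$. Measuring the summand yields $|\pi\rangle$ with probability at least $1/2$, and repetition gives (a).

*c. The case $\bar v\le1/16$.* Define
$$B(\phi\oplus t)=\nabla\phi\oplus\sqrt\mu\,\phi\oplus(\sqrt\gamma\,\phi-t|c\rangle).$$
Then $\|B(\hat u\oplus\sqrt{N\theta})\|^2$ is the expression minimized in Eq. (13). It follows that
$$\|B(\phi\oplus t)\|^2\ge\max\{\mu\|\phi\|^2,\ |t|^2s/N\},$$
so again $\kappa=\tilde O(1/\sqrt\delta+\sqrt{N/s})$.

Because $v$ is the minimizer, $B^\dagger B(\hat v\oplus\sqrt{N\theta})$ is proportional to $0\oplus1$. The minimum-norm solution of $B^\dagger\xi=0\oplus1$ is therefore proportional to $B(\hat v\oplus\sqrt{N\theta})$. Measuring its first vertex register gives a state $X_0$ with law $\pi\cdot(\Gamma v+\mu v^2+\gamma e^2)/\mathcal C$.

We have $\Gamma v=\Gamma e$, and by Eq. (1),
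$$\langle e,\Gamma e\rangle=\tfrac12\langle e^2,\mathcal Le\rangle=\tfrac12\langle e^2,\mu v-\gamma e\rangle .$$
Using $e+v=1$, we obtain
$$\mathcal C\;\mathbb E\,e(X_0)\ge\tfrac\mu2\langle e^2,v\rangle+\mu\langle e,v^2\rangle\ge\tfrac\mu2\langle e,v\rangle=\tfrac\mu2(\bar v-\|v\|^2).$$
The gap gives $\|v\|^2\le\bar v^2+\mathcal C/\delta$. Dividing by $\mathcal C=\mu\bar v$ yields
$$\mathbb E\,e(X_0)\ge\tfrac12(1-\bar v-\mu/\delta)\ge7/16,$$
which is (b). ∎

### Proof of Lemma 6

Fix $t$ and drop it from the notation. *Toggling* a register means adding it to $D$ or removing it from $D$. A vertex is *touched* by $D$ if its password or an incident edge variable is in $D$. The function Φ has three properties.

1. Any toggle changes Φ by at most $L+2$, because heights lie in $[0,L+1]$.
2. If $a_{uv}\in D$, and $u$ is public or $y_u\in D$, then toggling $y_v$ changes Φ by at most 1. Indeed, the component either has least height 0 or stays active.
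3. For fixed $D$ and $u$, toggling $a_{uv}$ changes Φ by at most 2, for all but at most $2M+4$ vertices $v$.

To check the third property, note that nothing changes if $|D|\ge M+1$. If $t\le1$, both endpoints have height at most 1, and there are no exceptions. Otherwise, exclude the at most $2M+2$ touched vertices and the two public ones. Attaching any other $v$ lowers the least height in the component of $u$ by at most 1.

We use these properties through the following observation. Fix one register, and fix the sectors of all other registers. Then Φ is a constant plus a multiple of the blank projector of that register, and the multiple is, up to sign, the change caused by toggling it. Moreover, the commutator of a projector with a contraction has norm at most 1.

Let Π project onto good inputs. It commutes with every oracle $U$, so a call changes $\langle\Phi\rangle$ by at most $\|[\Pi\Phi\Pi,U]\|$. The operators $X$ and $O_w$ are block diagonal in the queried state, and the blocks of padding states do not depend on the input. So fix a queried state consisting of a vertex $u$ and a candidate password $y$.

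Let $V$ be the projector onto $y_u=y$. For public $u$ it is a scalar. Otherwise $|y\rangle$ has overlap $m^{-1/2}$ with the blank state, so property 1 gives
$$\|[\Phi,V]\|\le(L+2)/\sqrt m .\tag{14}$$
The weight oracle depends on the input only through $V$. This proves the claim about weight queries.

The corresponding block of $X$ is $\sqrt\rho\,\big(YAV+|o\rangle(I-V)\big)+X'$. Here
$$A=d^{-1/2}\sum_{v\ne u}|v\rangle\otimes a_{uv},$$
and $Y$ is the isometry that, controlled on $v$, appends a copy of $y_v$. The remainder $X'$ describes the moves from $o$ to states of weight ξ. Its norm is at most $\sqrt\rho/N$, and $\|\Phi\|\le N$, so its commutator with Φ is $O(\sqrt\rho)$. The term $|o\rangle(I-V)$ is covered by Eq. (14).

For the main term, expand
$$[\Phi,YAV]=[\Phi,Y]AV+Y[\Phi,A]V+YA[\Phi,V],$$
and multiply by Π on both sides. The projector Π commutes with $Y$, $A$ and $V$, and the degree bound gives $\|A\Pi\|\le\sqrt2$. The third term is thus $O(1)$ by Eq. (14).

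For the second term, the commutator of $a_{uv}$ with its blank projector is $\sqrt{p(1-p)}$ times a unitary. Let $\partial_v(D)$ be the change in Φ caused by toggling $a_{uv}$. Then $[\Phi,A]^\dagger[\Phi,A]$ acts on sector $D$ as the scalar
$$\frac{p(1-p)}d\sum_v\partial_v(D)^2\le4+\frac{(2M+4)(L+2)^2}{2s}=O(1).$$
Here we used properties 1 and 3, and $s=4ML^2$.

For the first term, let $W$ be the projector, controlled on $v$, onto the hypothesis of property 2. Then $\|[\Phi,Y]W\|\le1$ and $\|[\Phi,Y]\|\le L+2$. In the range of $AV$, the branch $v$ has $a_{uv}=1$ and $y_u=y$. These two registers are then blank with probabilities $p$ and $1/m$, respectively. The first term is therefore at most
$$\sqrt2\,\big(1+(L+2)\sqrt{p+1/m}\big)=O(1).$$

We conclude that $X$, and hence $K$, has commutator $O(\sqrt\delta)$ with $\Pi\Phi\Pi$. On good inputs $\|K\|\le1/2$, so the commutator of $K^j$ is at most $j2^{1-j}$ times that of $K$. Summing the power series of the square root in Eq. (5) proves the claim for $U_P$. Inverted and controlled calls obey the same bound. ∎

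### Proof of Lemma 7

Test each output register by projecting onto the input-dependent state
$$|\sigma\rangle=(2s)^{-1/2}\sum_{u\in V_L\cup V_{L+1}}|x_u\rangle .$$
The tests commute. Since $|\sigma\rangle$ is within trace distance $1/N$ of $|\pi(L+1)\rangle$, each test passes with probability at least $7/8$. Let $k=\lceil R/2\rceil$, and let $\mathsf G$ be the projector onto at least $k$ tests passing. By Markov's inequality, the final state Θ satisfies $\|\mathsf G\Theta\|^2\ge3/4$.

Let $\Pi_<$ project onto $\Phi<M$, and let $\mathsf S$ be the isometry that appends $|\sigma\rangle^{\otimes k}$. We define these operators on all inputs, good or not. A union bound over the at most $4^k$ sets of $k$ tests gives
$$\|\mathsf G\Pi_<\|^2\le4^k\|\Pi_<\mathsf S\|^2 .\tag{15}$$

Take a unit vector $\chi=\sum_D\chi_D$ in the input space. Then
$$\|\Pi_<\mathsf S\chi\|^2=\mathbb E_{\mathbf u}\|\Pi_<Y_{\mathbf u}\chi\|^2,$$
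where $\mathbf u=(u_1,\dots,u_k)$ is uniform and $Y_{\mathbf u}$ appends copies of the passwords of these vertices. The map $Y_{\mathbf u}$ changes $D$ only at these passwords. For fixed $\mathbf u$, the sectors thus fall into groups of size at most $2^k$ whose images are orthogonal, also after applying $\Pi_<$. By Cauchy–Schwarz,
$$\|\Pi_<\mathsf S\chi\|^2\le2^k\sum_D\mathbb E_{\mathbf u}\|\Pi_<Y_{\mathbf u}\chi_D\|^2 .\tag{16}$$

Only sectors with $|D|<M+k$ contribute. Fix one, and call $u_i$ *fresh* if it is non-public, untouched by $D$, and different from $u_1,\dots,u_{i-1}$. Copying a blank password leaves its register maximally mixed. If we measure the sector afterwards, the fresh registers are therefore non-blank independently, each with probability $1-1/m$. Each non-blank fresh register gives an isolated active vertex of height at least $L$.

Since $M\le kL/2$, the outcome $\Phi<M$ requires more than $k/2$ indices to *fail*, by being either not fresh or blank. Conditional on the earlier indices, each index fails with probability at most
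$$\beta=\frac{2(M+k)+k+2}{2s}+\frac1m=O(L^{-2}).$$
Hence $\mathbb E_{\mathbf u}\|\Pi_<Y_{\mathbf u}\chi_D\|^2\le2^k\beta^{k/2}\|\chi_D\|^2$. For large $L_0$, Eqs. (15) and (16) give
$$\|\mathsf G\Pi_<\|^2\le(16\sqrt\beta)^k\le1/16 .$$
It follows that $\|(I-\Pi_<)\Theta\|\ge\sqrt3/2-1/4>1/\sqrt3$, and so $\langle\Phi\rangle\ge M/3$. ∎
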